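\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Primal-Dual Coordinate Descent for Nonsmooth Convex Optimization\\ with Optimal Rates at Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized coordinate method for minimizing $f(x)+g(x)+h(Ax)$ over $n$ blocks. After $k$ block steps it attains the best rates known in expectation, including those of importance sampling, with failure probability $e^{-\Omega(k/n)}$ and no logarithmic loss in the rate. For equal block constants and $k\gtrsim n\log n$ we determine the whole tail. At confidence $1-\delta$, the nonsmooth part of the error is of order $\sqrt{s}\,n/k$ and the smooth part is of order $s\,n^2/k^2$, where $s=\min\{n,1+n\log(1/\delta)/k\}$. The method does not take $\delta$ as an input. A matching lower bound holds for all randomized algorithms.
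\end{abstract}

\section{Introduction}
We study block coordinate methods for the three-composite convex problem
\begin{equation}\label{eq:prob}
F^\star=\min_{x\in\R^p}\{F(x)=f(x)+g(x)+h(Ax)\},
\end{equation}
where $f$ is smooth, $g$ is separable over $n$ blocks, $h$ is nonsmooth, and $A\in\R^{m\times p}$. Examples include total variation regression, support vector machines with a bias term, and linearly constrained problems.

Alacaoglu, Tran-Dinh, Fercoq and Cevher \cite[Theorem 3.3]{smart} proved that their method SMART-CD has expected error $\mathcal O(n/k)$ after $k$ block steps. Later primal-dual methods cover more templates and optimality measures \cite{spdhg,tl,acw}, again in expectation. The best dependence on the block constants that we know of is through $\sum_i\norm{A_i}$ when $f=0$ \cite{acw}, and through $\sum_i\hat L_i^{1/2}$ when $g=h=0$ \cite{aqry,ns}. Here $A_i$ is a column block of $A$ and $\hat L_i$ is a block smoothness constant of $f$.

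These results say little about a single run. To succeed with probability $1-\delta$, one usually keeps the best of $\log(1/\delta)$ runs, which multiplies the cost by that factor. The single-run bounds for convex nonaccelerated coordinate descent carry the same factor \cite{rt,lx,ttr}. We show that this factor is unnecessary, and we find what replaces it.

\paragraph{Our approach:}
We group the block steps into epochs and accept an epoch only if it passes a primal-dual test. An accepted epoch satisfies a Lyapunov inequality on every sample path, so bad luck costs time but cannot spoil earlier progress. The outer loop is a contracting proximal scheme \cite{dn} with a relative error test in the spirit of \cite{ms}. It uses the smoothing and homotopy of \cite{nes05,tfc,smart}.

The difficulty is to pass the test within $\mathcal O(1)$ passes over the blocks. Averaging full gradients along an epoch would give a good dual point, but costs too much for a general $f$. We therefore construct a single point whose gradient is a good dual point. We also aim the primal iterates at a shorter proximal step than the dual iterates. Convexity in the step length then leaves enough slack for constant relative accuracy to suffice.

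\paragraph{Our contributions:}
Let $R$ bound the initial distance to a solution, and let $h$ be $D$-Lipschitz.
\begin{itemize}
\item Our method reaches accuracy $\varepsilon$ with probability $1-\delta$ in
\begin{equation}\label{eq:c1}
\mathcal O\Big(n\log\frac n\delta+\frac{R\sum_i\hat L_i^{1/2}}{\sqrt\varepsilon}+\frac{RD\sum_i\norm{A_i}}{\varepsilon}\Big)
\end{equation}
block steps. The confidence level enters only through a term that is independent of $\varepsilon$.
\item Suppose that $\hat L_i\le L$, $\norm{A_i}\le a$ and $Q:=R\sqrt{L/\varepsilon}+aRD/\varepsilon\gtrsim\log n$. For every $\delta\in(0,1/2]$, the optimal number of block steps is
\begin{equation}\label{eq:c2}
\Theta\Big(n\min\big\{Q+Q^{2/3}\log^{1/3}(1/\delta),\ \sqrt n\,Q\big\}\Big),
\end{equation}
and our method attains it. Repetition gives $nQ\log(1/\delta)$.
\item The method allows any sampling distribution and also handles the constraint $Ax=b$.
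\end{itemize}

\paragraph{Paper organization:}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:alg} contains the method and its guarantees, and Section~\ref{sec:lb} the lower bound. All proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\paragraph{Notation:}
We write $x=\sum_{i=1}^nU_ix_i$ for the decomposition into $n\ge2$ blocks, $\nabla_i=U_i^\top\nabla$, and $A_i=AU_i$. Norms are Euclidean. Weighted block norms are covered by a linear change of variables in each block. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. We call a quantity \emph{small} if it is below a suitable absolute constant.

\paragraph{Formal assumptions on the template:}
We work with the problem class of \cite{smart}.
\begin{assumption}\label{as}
The functions $f,g,h$ are proper, closed and convex, and \eqref{eq:prob} has a solution $x^\star$. Moreover:
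\begin{itemize}
\item[(a)] $f$ is differentiable with block constants $\hat L_i$, that is, $\norm{\nabla_if(x+U_id)-\nabla_if(x)}\le\hat L_i\norm d$.
\item[(b)] $g(x)=\sum_ig_i(x_i)$.
\item[(c)] Either $h$ is Lipschitz continuous (Case 1), or $h$ is the indicator of a point $b$ (Case 2).
\end{itemize}
\end{assumption}
We exclude the trivial case in which all $\hat L_i$ and $A_i$ vanish. A \emph{block step} uses one partial gradient of $f$, $\mathcal O(1)$ products with $A_i$ and $A_i^\top$, and one proximal operation each for $g_i$ and the conjugate $h^*$. These are the operations of one SMART-CD iteration. We also use occasional function values, and charge $n$ block steps for each.

\paragraph{Nonuniform distribution:}
Blocks are drawn independently with probabilities $q_i>0$. Put
\[
K:=\lceil1/\min_iq_i\rceil,\qquad\nu_i:=Kq_i,\qquad
L_j:=\max_i\frac{\hat L_i}{\nu_i^{\,j}},\qquad M_j:=\max_i\frac{\norm{A_i}^2}{\nu_i^{\,j}}\qquad(j=1,2).
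\]
Then $K\ge n$, $\nu_i\ge1$, $\sum_i\nu_i=K$, $L_2\le L_1$ and $M_2\le M_1$. Uniform sampling has $K=n$ and $\nu_i=1$.

\paragraph{Smoothing:}
Fix $\dot y\in\R^m$. Following \cite{nes05}, let
\[
h_\beta(w):=\max_y\{\ip{w,y}-h^*(y)-\tfrac\beta2\norm{y-\dot y}^2\},\qquad F_\beta(x):=f(x)+g(x)+h_\beta(Ax).
\]
The maximizer is $\nabla h_\beta(w)$, and it is $1/\beta$-Lipschitz in $w$. We always have $h_\beta\le h$. In Case 1 we also have $h\le h_\beta+\beta D_{h^*}^2/2$, where $D_{h^*}:=\sup_{y\in\dom h^*}\norm{y-\dot y}$.

\paragraph{Homotopy:}
Fix $\sigma>0$. We tie $\beta=\sigma/\Lambda$ to a growing weight $\Lambda>0$ and define
\begin{equation}\label{eq:Pi}
\Pi(\Lambda,X):=\Lambda f(X/\Lambda)+\max_y\{\ip{AX,y}-\Lambda h^*(y)-\tfrac\sigma2\norm{y-\dot y}^2\}.
\end{equation}
This function is finite and jointly convex, and $\Pi(\Lambda,\Lambda x)=\Lambda[f(x)+h_{\sigma/\Lambda}(Ax)]$.

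\section{Certified primal-dual coordinate descent}\label{sec:alg}
\subsection{The algorithm}
The state consists of a weight $\Lambda$, a weighted sum $X$ of past points, the latest such point $u$, a center $\dot x$, and a trial step $\lambda$. An epoch works with
\begin{equation}\label{eq:local}
\begin{aligned}
S(\alpha,z)&:=\Pi\big(\Lambda+\alpha\lambda,\ X+\lambda(z-(1-\alpha)u)\big)-\Pi(\Lambda,X),\\
\psi(z)&:=S(1,z),\qquad r(z):=\lambda g(z)+\tfrac12\norm{z-\dot x}^2=\textstyle\sum_ir_i(z_i).
\end{aligned}
\end{equation}
The function $S$ is finite and jointly convex on a neighborhood of $[0,1]\times\R^p$, and $S(0,u)=0$. Its gradients are taken in $z$. For $\alpha\in[0,1]$ it has block constants
\begin{equation}\label{eq:kappa}
B_i:=\lambda^2\Big(\frac{\hat L_i}\Lambda+\frac{\norm{A_i}^2}\sigma\Big)\le\kappa_j\nu_i^{\,j},\qquad\text{where}\quad\kappa_j:=\lambda^2\Big(\frac{L_j}\Lambda+\frac{M_j}\sigma\Big),\quad j=1,2.
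\end{equation}
Our dual points are affine functions $\ell\le\psi$. Let $\Dc(\ell):=\min(\ell+r)$, and let $T(\ell)$ be the minimizer. A candidate $(z,\ell)$ \emph{passes} if
\begin{equation}\label{eq:test}
S(\tfrac45,z)+r(z)-\tfrac15r(u)+\tfrac1{10}\norm{z-T(\ell)}^2\le\tfrac45\Dc(\ell).
\end{equation}

\begin{algorithm}[ht]
\caption{Certified coordinate descent (CERT-CD)}\label{alg:main}
\begin{algorithmic}[1]
\Require $x^0\in\dom g$, $\dot y\in\R^m$, $\sigma>0$, $\lambda_0>0$.
\State Set $\Lambda=\lambda:=\lambda_0$, $X:=\lambda_0x^0$, and $u=\dot x:=x^0$.
\For{$N=1,2,\dots$}
\State Form the \emph{deterministic} candidate: $\ell$ is the linearization of $\psi$ at $u$, and $z=\frac15u+\frac45T(\ell)$.
\State Form a \emph{plain} and an \emph{accelerated} candidate with Algorithm~\ref{alg:inner}.
\If{some candidate $(z,\ell)$ satisfies \eqref{eq:test}}
\State $(X,\Lambda,u,\dot x,\lambda)\gets\big(X+\lambda(z-\frac15u),\ \Lambda+\frac45\lambda,\ z,\ T(\ell),\ 2\lambda\big)$.
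\Else
\State $\lambda\gets\lambda/2$.
\EndIf
\State Set $\Lambda_N:=\Lambda$ and $\bar x^N:=X/\Lambda$.
\EndFor
\end{algorithmic}
\end{algorithm}

The accelerated candidate yields \eqref{eq:c1}, and the other two yield \eqref{eq:c2}. To describe the random candidates, define for $\gamma>-1$
\[
P_i(G,v,\gamma):=\argmin_\zeta\{\ip{G,\zeta}+r_i(\zeta)+\tfrac\gamma2\norm{\zeta-v}^2\},
\]
which is one proximal operation for $g_i$. We use the schedules
\[
\tau:=\frac1{2K},\quad\alpha_t:=\bar\alpha\big(1-(1-\tau)^t\big),\quad
\omega_t:=\sin^2\frac{\pi t}{2K},\quad\Delta_t:=\omega_{t+1}-\omega_t,\quad\theta_t:=\frac{\Delta_t}{1-\omega_{t+1}},
\]
where $\bar\alpha\in(\frac45,1)$ is determined by $\alpha_{20K}=\frac45$. The remaining parameters are
\[
\text{plain: }\ \mu=0,\ \ \gamma_{t,i}=\frac{40\kappa_1}{K\theta_t};\qquad\qquad
\text{accelerated: }\ \mu=\frac1{3000},\ \ \gamma_{t,i}=\frac{\mu q_i}{\theta_t}.
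\]

\begin{algorithm}[ht]
\caption{A plain or accelerated candidate}\label{alg:inner}
\begin{algorithmic}[1]
\State Set $z=v:=u$. \Comment{primal phase}
\State If plain: for $i=1,\dots,n$ in turn, set $z_i\gets P_i(\nabla_iS(0,z),z_i,\kappa_1\nu_i)$.
\For{$t=0,\dots,20K-1$}
\State Draw $i\sim q$.
\State If plain: set $z_i\gets P_i(\nabla_iS(\alpha_{t+1},z),z_i,\kappa_1\nu_i)$.
\State If accelerated: set $\hat z:=(1-\tau)z+\tau v$ and $d_i:=P_i(\nabla_iS(\alpha_{t+1},\hat z),v_i,\nu_i)-v_i$,
\Statex \hspace{4em} then $z\gets\hat z+(\tau/q_i)U_id_i$ and $v_i\gets v_i+d_i$.
\EndFor
\State Set $x=v:=z$. \Comment{dual phase}
\For{$t=0,\dots,K-2$}
\State Set $\hat x:=(\omega_tx+\Delta_tv)/\omega_{t+1}$ and draw $i\sim q$.
\State Set $d_i:=P_i(\nabla_i\psi(\hat x),v_i,\gamma_{t,i}-\mu)-v_i$ and $x\gets\hat x+\frac{\Delta_t}{\omega_{t+1}q_i}U_id_i$.
\State If accelerated: set $v_i\gets v_i+d_i$.
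\EndFor
\State \Return $z$ and the linearization $\ell$ of $\psi$ at $\omega_{K-1}x+(1-\omega_{K-1})v$.
\end{algorithmic}
\end{algorithm}

\subsection{Efficient implementation}
An epoch uses at most $46K$ block steps and $\mathcal O(1)$ function values. A budget of $k\ge CK$ block steps therefore buys $N=\Theta(k/K)$ epochs.

Full vector updates inside Algorithm~\ref{alg:inner} can be avoided as in \cite{ls,fr,smart}. The vector $v$ changes in at most one block per step. So do $z$ in the plain primal phase, $(1-\tau)^{-t}(z-v)$ in the accelerated primal phase, and $\omega_t(x-v)$ in the dual phase. Every query point is a linear combination of these vectors, $X$ and $u$. Their images under $A$, and under any data matrix inside $f$, can thus be maintained one column block at a time.

\subsection{Case 1: Convergence analysis for Lipschitz continuous $h$}
Define
\[
C^*(x^0):=\lambda_0\big(F_{\sigma/\lambda_0}(x^0)-F^\star\big)+\tfrac12\norm{x^0-x^\star}^2,\qquad\kappa^0:=\lambda_0L_2+\lambda_0^2M_2/\sigma.
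\]
The following is our main theorem.
\begin{theorem}\label{th:1}
In Case 1 of Assumption~\ref{as}, every run of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
F(\bar x^N)-F^\star\le\frac{C^*(x^0)+\sigma D_{h^*}^2/2}{\Lambda_N}.
\end{equation}
For $N\ge\max\{1,120\log(1/\kappa^0)\}$, the weight $\Lambda_N$ obeys the following bounds.
\begin{itemize}
\item[(a)] With probability at least $1-e^{-N/60}$,
\[
\frac1{\Lambda_N}\le C\Big(\frac{L_2}{N^2}+\frac{\sqrt{M_2/\sigma}}N\Big).
\]
The same bound holds for $\E[1/\Lambda_N]$.
\item[(b)] For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\frac1{\Lambda_N}\le C\Big(\frac{sL_1}{N^2}+\frac{\sqrt{sM_1/\sigma}}N\Big),\qquad s:=\min\Big\{K,\ 1+\frac{\log(1/\delta)}N\Big\}.
\]
With $s=K$, this bound holds on every run.
\end{itemize}
\end{theorem}
To compare with \cite[Theorem 3.3]{smart}, take $\lambda_0=1$ and $\sigma=\beta$, and weight the squared norm of block $i$ by $(\hat L_i+\norm{A_i}^2/\beta)/\nu_i$. Then $L_2\le1$, $M_2\le\sigma$ and $\kappa^0\ge1/2$. The expectation bound in (a) gives the rate $\mathcal O(1/(k\min_iq_i))$ of that theorem, with a numerator of the same form.

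The tail bound (b) is false for SMART-CD itself. Under uniform sampling, that method never moves the first block with probability $(1-1/n)^k\ge4^{-k/n}$, and on this event its error can stay constant. By (b), CERT-CD still has rate $\mathcal O(n/k)$ at $\delta=5^{-k/n}$.

\subsection{Case 2: Convergence analysis for constrained problems}
\begin{theorem}\label{th:2}
In Case 2 of Assumption~\ref{as}, let $y^\star$ be a Lagrange multiplier for $Ax=b$. Every run of Algorithm~\ref{alg:main} satisfies
\begin{gather*}
\norm{A\bar x^N-b}\le\frac{\sigma\norm{y^\star-\dot y}+\big(\sigma^2\norm{y^\star-\dot y}^2+2\sigma C^*(x^0)\big)^{1/2}}{\Lambda_N},\\
-\norm{y^\star}\,\norm{A\bar x^N-b}\le f(\bar x^N)+g(\bar x^N)-F^\star\le\frac{C^*(x^0)+\sigma\norm{\dot y}^2/2}{\Lambda_N}.
\end{gather*}
Parts (a) and (b) of Theorem~\ref{th:1} hold unchanged.
\end{theorem}

\subsection{Special choices of the parameters}
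One initial full step removes the dependence on the initial objective value.
\begin{corollary}\label{co}
In Case 1, let $R\ge\norm{x^0-x^\star}$ and $D\ge D_{h^*}$ be positive. Take $\sigma=R^2/D^2$, and let $\lambda_0>0$ solve $\lambda_0L_1+\lambda_0^2M_1/\sigma=1/K$. Replace $x^0$ by one proximal gradient step of length $\lambda_0$ on $F_{\sigma/\lambda_0}$. Let $\bar x$ be the output of Algorithm~\ref{alg:main} with a budget of $k\ge Cn\log n$ block steps.
\begin{itemize}
\item[(a)] Let $q_i=\frac13\big(\frac1n+\hat L_i^{1/2}/\sum_l\hat L_l^{1/2}+\norm{A_i}/\sum_l\norm{A_l}\big)$, reading $0/0$ as $1/n$. In expectation, and with probability at least $1-e^{-ck/n}$,
\[
F(\bar x)-F^\star\le C\Big(\frac{R^2(\sum_i\hat L_i^{1/2})^2}{k^2}+\frac{RD\sum_i\norm{A_i}}k\Big).
\]
\item[(b)] Let $q_i=1/n$, $\hat L_i\le L$ and $\norm{A_i}\le a$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ we have $F(\bar x)-F^\star\le C\varepsilon(k,\delta)$, where
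\begin{equation}\label{eq:eps}
\varepsilon(k,\delta):=LR^2\,\frac{s\,n^2}{k^2}+aRD\,\frac{\sqrt s\,n}k,\qquad s:=\min\Big\{n,\ 1+\frac{n\log(1/\delta)}k\Big\}.
\end{equation}
\end{itemize}
\end{corollary}
Solving for $k$ gives \eqref{eq:c1} and the upper bound in \eqref{eq:c2}.

\section{A matching lower bound}\label{sec:lb}
Consider any randomized algorithm that knows $f$, $h$, $A$ and $\delta$. It learns about $g$ through queries, each of which returns the value and a proximal point of one $g_i$. The block, the point and the proximal step size are unrestricted. This model contains the method of Corollary~\ref{co}.
\begin{theorem}\label{th:lb}
Let $k\ge n\ge2$, $\delta\in(0,1/2]$, $L,a\ge0$ and $R,D>0$, and let all blocks have the same, sufficiently large, dimension. For every algorithm making at most $k$ queries, there is an instance of Case 1 with $\hat L_i\le L$, $\norm{A_i}\le a$, $D_{h^*}\le D$ and $\norm{x^0-x^\star}\le R$ on which its output $\bar x$ satisfies
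\[
\mathbb P\{F(\bar x)-F^\star\ge c\,\varepsilon(k,\delta)\}>\delta.
\]
\end{theorem}
Hence \eqref{eq:eps} is the minimax error for $k\ge Cn\log n$. In particular, when $n$ is large, the rate $n/k$ cannot be kept with a failure exponent of larger order than $k/n$. The proof builds on the idea of Woodworth and Srebro \cite{ws} of distributing a thresholded chain of hidden vectors among the components. We give each link to about $s$ random blocks, which trades the size of the error against its probability.

\section{Conclusions}
We have shown that the expected rates of coordinate descent for \eqref{eq:prob} can be attained with exponentially small failure probability. For equal block constants, we have determined the best rate at every confidence level.

The expectation bounds are not the main new point: for a preset accuracy, bounds of similar form follow by combining \cite{nes05} with \cite{qr}. Among other related works, \cite{achlr} studies concentration for Kaczmarz and Gauss--Seidel iterations, and \cite{lg} treats block primal-dual methods under strong convexity. Proximal acceleration as in \cite{cat} loses a logarithm in the leading term. RECAPP \cite{recapp} removes it in expectation for finite sums, using unbiased estimates of proximal points. Like \cite{recapp}, we exploit a Bregman term that the usual analysis discards, but our criterion can be checked on each run.

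Our constants are large and we make no claim about practical speed. The optimal tail for unequal block constants, and for blocks of small dimension, remains open.

\appendix
\section{Key lemmas}
\begin{lemma}\label{le:smooth}
Let $\phi$ be convex and differentiable with block constants $B_i$.
\begin{itemize}
\item[(a)] If $\phi\ge0$, then $\norm{\nabla_i\phi(x)}^2\le2B_i\phi(x)$.
\item[(b)] If $B_i\le\kappa\nu_i$ for all $i$, then $\phi(x+d)\le\phi(x)+\ip{\nabla\phi(x),d}+\frac{\kappa K}2\norm d^2$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\phi(x+U_id_i)\le\phi(x)+\ip{\nabla_i\phi(x),d_i}+\frac{B_i}2\norm{d_i}^2$. Minimizing over $d_i$ gives (a). For (b), write $x+d=\sum_iq_i(x+U_id_i/q_i)$ and use convexity.
\end{proof}

\begin{lemma}[Freedman \cite{freedman}]\label{le:fr}
Let $\xi_t\le\beta$ be martingale differences whose conditional variances sum to at most $V$. For $x>0$, the probability that some partial sum reaches $x$ is at most $\exp(-x^2/(2V+2\beta x))$.
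\end{lemma}
We apply this with $\beta,V\le C\kappa$ and an absolute constant $x$, which gives $e^{-c/\kappa}$.

For the rest of this section, fix an epoch and condition on its initial state. We write $\E_t$ for expectation given everything before the draw at step $t$.

Let $z^*$ minimize $\psi+r$, with value $\Phi^*$. For affine $\ell\le\psi$, put $\Ec(\ell):=\Phi^*-\Dc(\ell)$. Since each $r_i$ is $1$-strongly convex, the block $T_i(\ell)$ is a $1$-Lipschitz function of $\nabla_i\ell$, and
\begin{equation}\label{eq:E}
\Ec(\ell)\ge(\psi-\ell)(z^*)+\tfrac12\norm{z^*-T(\ell)}^2.
\end{equation}
Let $z^\circ$ minimize $S(\bar\alpha,\cdot)+r$. Subtract from $S$ an affine minorant that is exact at $(\bar\alpha,z^\circ)$, and call the result $\tilde S\ge0$. Set
\[
\tilde r_i(\zeta):=r_i(\zeta)-r_i(z_i^\circ)+\ip{\nabla_iS(\bar\alpha,z^\circ),\zeta-z_i^\circ}\ge\tfrac12\norm{\zeta-z_i^\circ}^2,\qquad\tilde r(z):=\sum_i\tilde r_i(z_i).
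\]
Replacing $(S,r)$ by $(\tilde S,\tilde r)$ does not change the primal phase. Finally, define
\[
H(\alpha,z):=\tilde S(\alpha,z)+\tilde r(z),\qquad W:=H(0,u)+H(1,z^*).
\]

\begin{lemma}\label{le:test}
(a) A candidate with $H(\frac45,z)\le W/16$ and $\Ec(\ell)\le W/16$ passes.
(b) The deterministic candidate passes if $\kappa_1\le1/(6K)$ or $W=0$.
\end{lemma}
\begin{proof}
(a) The function $S+r-H$ is affine in $\alpha$ and independent of $z$. Since $S(0,u)=0$, the test \eqref{eq:test} is equivalent to
\[
H(\tfrac45,z)+\tfrac1{10}\norm{z-T(\ell)}^2+\tfrac45\Ec(\ell)\le\tfrac15H(0,u)+\tfrac45H(1,z^*).
\]
The triangle inequality through $z^\circ$ and $z^*$, together with \eqref{eq:E}, gives
\[
\norm{z-T(\ell)}^2\le6\big[H(\tfrac45,z)+H(1,z^*)+\Ec(\ell)\big].
\]
It therefore suffices that $8H(\frac45,z)+7\Ec(\ell)\le W$.

(b) Let $T=T(\ell)$. Joint convexity, Lemma~\ref{le:smooth}(b) and strong convexity give
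\[
S(\tfrac45,z)\le\tfrac45\psi(T)\le\tfrac45\ell(T)+\tfrac25\kappa_1K\norm{T-u}^2,\qquad
r(z)-\tfrac15r(u)\le\tfrac45r(T)-\tfrac2{25}\norm{T-u}^2.
\]
So the test holds if $(\frac25\kappa_1K-\frac2{25}+\frac1{250})\norm{T-u}^2\le0$, which is true when $\kappa_1K\le\frac16$. If $W=0$, then $u=z^\circ=z^*$, and hence $T=u$.
\end{proof}

If $W>0$, divide lengths by $\sqrt W$ and function values by $W$. This preserves the block constants, the strong convexity and the recursions. We thus assume $W=1$ in the next two lemmas.

\begin{lemma}[Primal phase]\label{le:primal}
Let $z$ be the output of the primal phase.
\begin{itemize}
\item[(a)] In the plain mode with $\kappa_1$ small, with probability at least $1-e^{-c/\kappa_1}$ we have $H(\frac45,z)\le\frac1{16}$ and $\tilde r_i(z_i)\le3\kappa_1\nu_i$ for all $i$.
\item[(b)] In the accelerated mode with $\kappa_2\le2$, we have $\E H(\frac45,z)\le2e^{-10}$.
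\end{itemize}
\end{lemma}
\begin{proof}
(a) Write $\kappa=\kappa_1$. Consider a step on block $i$ at $(\alpha,z)$, and let $G=\nabla\tilde S(\alpha,z)$ and $w=z^\circ-z$. The step minimizes an upper model that is exact at $z$, so it does not increase $H(\alpha,\cdot)$. Comparing its result $z_i^+$ with $z_i^\circ$ in this strongly convex model gives
\begin{equation}\label{eq:flat}
\begin{aligned}
\tilde r_i(z_i^+)&\le\ip{G_i,z_i^\circ-z_i^+}-\tfrac12\norm{z_i^\circ-z_i^+}^2+\tfrac{\kappa\nu_i}2\norm{w_i}^2\\
&\le\tfrac12\norm{G_i}^2+\kappa\nu_i\tilde r_i(z_i)\le\kappa\nu_iH(\alpha,z).
\end{aligned}
\end{equation}
Put $\theta=\tau/(1-\tau)\le1/K$ and $\eta_i=\theta/q_i\le1/\nu_i$. Comparing with $z_i+\eta_iw_i$ instead shows, for $\kappa\le\frac12$, that $H$ changes by at most
\[
Y_i:=\eta_i\big(\ip{G_i,w_i}-\tfrac12\tilde r_i(z_i)\big).
\]

Let $z^t$ be the iterate before random step $t$. Put $\Psi_t=H(\alpha_t,z^t)$ and $\hat\Psi_t=H(\alpha_{t+1},z^t)$, so that $\Psi_0\le1$ and $\Psi_{t+1}\le\hat\Psi_t$. Take a joint subgradient $(G_0,G)$ of $\tilde S$ at $(\alpha_{t+1},z^t)$. Then
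\[
\hat\Psi_t-\Psi_t\le G_0(\alpha_{t+1}-\alpha_t),\qquad
0\ge\tilde S(\alpha_{t+1},z^t)+G_0(\bar\alpha-\alpha_{t+1})+\ip{G,w}.
\]
Since $\alpha_{t+1}-\alpha_t=\theta(\bar\alpha-\alpha_{t+1})$, we obtain
\begin{equation}\label{eq:pdrift}
\hat\Psi_t\le\Psi_t-\theta\tilde S(\alpha_{t+1},z^t)-\theta\ip{G,w}.
\end{equation}
Let $\xi_t=Y_i-\E_tY_i$ for the sampled $i$. As $\E_tY_i=\theta\ip{G,w}-\frac\theta2\tilde r(z^t)$, we get $\Psi_{t+1}\le\Psi_t-\frac\theta2\hat\Psi_t+\xi_t$. With $\varrho=1+\theta/2$, this implies $\varrho\Psi_{t+1}\le\Psi_t+\xi_t$, and so
\begin{equation}\label{eq:prec}
\varrho^t\Psi_t\le1+\sum_{l<t}\varrho^l\xi_l.
\end{equation}

Stop at the first $t$ with $\Psi_t>2$. Before then $\norm w\le2$. By \eqref{eq:pdrift} and Lemma~\ref{le:smooth}(a), $\hat\Psi_t\le2+2(2\kappa\hat\Psi_t/K)^{1/2}$, so $\hat\Psi_t\le3$. The initial sweep and \eqref{eq:flat} then keep $\tilde r_i(z_i)\le3\kappa\nu_i$ for all $i$. Together with $\norm{G_i}^2\le6\kappa\nu_i$ and $\norm{w_i}^2\le2\tilde r_i(z_i)$, this gives $Y_i^2\le C\kappa\tilde r_i(z_i)/\nu_i$. Consequently $|\xi_t|\le C\kappa$ and $\E_t\xi_t^2\le C\kappa/K$.

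We have $32\le\varrho^{20K}\le e^{10}$. By Lemma~\ref{le:fr}, the stopped sums in \eqref{eq:prec} stay below $1$ with probability at least $1-e^{-c/\kappa}$. On that event the process never stops, and $\Psi_{20K}\le\frac1{16}$.

(b) We adapt the argument of \cite{fr,qr,llx} to the extra variable $\alpha$. Now let $\eta_i=\tau/q_i=1/(2\nu_i)$. Every block, sampled or not, satisfies
\[
z_i^{t+1}=(1-\tau)z_i^t+(\tau-\eta_i)v_i^t+\eta_iv_i^{t+1}.
\]
Since $(1-\tau)\eta_i+\tau-\eta_i\ge0$, induction shows that $z_i^t$ is a convex combination of $v_i^0,\dots,v_i^t$, with weight at least $\eta_i$ on $v_i^t$. Let $\hat r_t\ge\tilde r(z^t)$ be the corresponding combination of the values $\tilde r_i(v_i^l)$, summed over $i$.

Let $G=\nabla\tilde S(\alpha_{t+1},\hat z)$, and let $d$ collect the steps $d_i$ of all blocks. Using $B_i\eta_i\le\nu_i$, we have
\begin{align*}
\E_t\tilde S(\alpha_{t+1},z^{t+1})&\le\tilde S(\alpha_{t+1},\hat z)+\tau\ip{G,d}+\tfrac\tau2\textstyle\sum_i\nu_i\norm{d_i}^2,\\
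\E_t\hat r_{t+1}&=(1-\tau)\hat r_t+\tau\tilde r(v+d).
\end{align*}
The optimality of $d_i$ gives
\[
\ip{G_i,v_i+d_i-z_i^\circ}+\tilde r_i(v_i+d_i)+\tfrac{\nu_i}2\norm{d_i}^2\le\tfrac{\nu_i}2\norm{v_i-z_i^\circ}^2-\tfrac{\nu_i+1}2\norm{v_i+d_i-z_i^\circ}^2.
\]
The point $(\alpha_{t+1},\hat z+\tau(z^\circ-v))$ equals $(1-\tau)(\alpha_t,z^t)+\tau(\bar\alpha,z^\circ)$. By convexity,
\[
\tilde S(\alpha_{t+1},\hat z)+\tau\ip{G,z^\circ-v}\le(1-\tau)\tilde S(\alpha_t,z^t).
\]
Let $\chi_i=\eta_i(\nu_i+1)\le1$ and $\Psi_t=\tilde S(\alpha_t,z^t)+\hat r_t+\frac12\sum_i\chi_i\norm{v_i^t-z_i^\circ}^2$. Combine these relations to bound $\E_t\Psi_{t+1}$. The terms $\norm{v_i+d_i-z_i^\circ}^2$ cancel, and $\frac12\norm{v_i-z_i^\circ}^2$ receives the coefficient $\chi_i-\tau\le(1-\tau)\chi_i$. Thus $\E_t\Psi_{t+1}\le(1-\tau)\Psi_t$. The claim follows from $\Psi_0\le2$.
\end{proof}

The next proof uses a moving comparator. This device comes from the last-iterate analyses \cite{zg,lz}. We apply it to linearizations, viewed as dual iterates as in \cite{lanz}.

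\begin{lemma}[Dual phase]\label{le:dual}
Condition on a primal output with $H(\frac45,z)\le\frac1{16}$.
\begin{itemize}
\item[(a)] In the plain mode, suppose that $\kappa_1$ is small and $\tilde r_i(z_i)\le3\kappa_1\nu_i$ for all $i$. Then $\Ec(\ell)\le\frac1{16}$ with probability at least $1-e^{-c/\kappa_1}$.
\item[(b)] In the accelerated mode with $\kappa_2$ small, $\Ec(\ell)\le\frac1{16}$ with probability at least $1-96\mu$.
\end{itemize}
\end{lemma}
\begin{proof}
Note that $\norm{z-z^*}^2\le4\tilde r(z)+4\tilde r(z^*)\le\frac{17}4$. Write $\bar\omega_t=1-\omega_t$. For $t\le K-2$, put $\varphi=\pi(t+1)/K$. Then $\sin\varphi\ge\sin\frac\pi{2K}$, and
\[
\Delta_t=\sin\tfrac\pi{2K}\,\sin(\varphi-\tfrac\pi{2K})\le\tfrac\pi K\sin\varphi.
\]
Since $\sin^2\varphi=4\omega_{t+1}\bar\omega_{t+1}$, it follows that
\begin{equation}\label{eq:cos}
\Delta_t^2\le40\,\omega_{t+1}\bar\omega_{t+1}/K^2.
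\end{equation}

\emph{The potential.} Let $\ell_t$ be the linearization of $\psi$ at the point $\hat x$ of step $t$. Let $\bar\ell_0$ be the linearization at $z^*$, and set $\bar\ell_{t+1}=(\bar\omega_{t+1}\bar\ell_t+\Delta_t\ell_t)/\bar\omega_t$. These are minorants of $\psi$, and $\bar\ell_{t+1}$ is determined before the draw at step $t$. Define
\[
\Ec_\mu(\ell,v):=\max_\zeta\{\Phi^*-(\ell+r)(\zeta)+\tfrac\mu2\norm{\zeta-v}^2\},\qquad
\Psi_t:=\frac{\omega_t}{\bar\omega_t}(\psi-\bar\ell_t)(x^t)+\Ec_\mu(\bar\ell_t,v^t).
\]
For $\ell\le\psi$ we have $\Ec_\mu(\ell,v)\ge\max\{\Ec(\ell),\frac\mu2\norm{z^*-v}^2\}$. The maximand is $(1-\mu)$-strongly concave. If $\bar\zeta$ is its maximizer, then for every $d'$,
\begin{equation}\label{eq:Emu}
\Ec_\mu(\ell,v+d')\le\Ec_\mu(\ell,v)-\mu\ip{\bar\zeta-v,d'}+\tfrac\mu{2(1-\mu)}\norm{d'}^2.
\end{equation}

\emph{One step.} Fix $t\le K-2$ and write $v=v^t$. Let $\bar\zeta$ attain $\Ec_\mu(\bar\ell_{t+1},v)$, and put
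\[
w=\bar\zeta-v,\qquad G=\nabla(\ell_t-\bar\ell_{t+1}),\qquad
\hat\Psi_t=\frac{\omega_{t+1}}{\bar\omega_{t+1}}(\psi-\bar\ell_{t+1})(\hat x)+\Ec_\mu(\bar\ell_{t+1},v).
\]
We have $\ell_t-\bar\ell_{t+1}=\frac{\bar\omega_{t+1}}{\bar\omega_t}(\ell_t-\bar\ell_t)$ and $\bar\ell_{t+1}-\bar\ell_t=\theta_t(\ell_t-\bar\ell_{t+1})$. With $\psi(\hat x)=\ell_t(\hat x)$ and $\ell_t\le\psi$, these identities give
\begin{align*}
\frac{\omega_{t+1}}{\bar\omega_{t+1}}(\psi-\bar\ell_{t+1})(\hat x)&\le\frac{\omega_t}{\bar\omega_t}(\psi-\bar\ell_t)(x^t)+\theta_t(\ell_t-\bar\ell_{t+1})(v),\\
\Ec_\mu(\bar\ell_{t+1},v)&\le\Ec_\mu(\bar\ell_t,v)-\theta_t(\ell_t-\bar\ell_{t+1})(\bar\zeta).
\end{align*}
Adding them yields
\begin{equation}\label{eq:ddrift}
\hat\Psi_t\le\Psi_t-\theta_t\ip{G,w}.
\end{equation}
The convex function $r_i-\frac\mu2\norm{\cdot-v_i}^2$ has the subgradient $-\nabla_i\ell_t-\gamma_{t,i}d_i$ at $v_i+d_i$, and the subgradient $-\nabla_i\bar\ell_{t+1}$ at $\bar\zeta_i$. Monotonicity gives $\ip{G_i+\gamma_{t,i}d_i,d_i-w_i}\le0$. Put $\eta_i=\theta_t/q_i$. By block smoothness and \eqref{eq:cos}, the update of $x$ raises the first term of $\hat\Psi_t$ by at most
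\begin{equation}\label{eq:kick}
\eta_i\ip{G_i,d_i}+\frac{20B_i}{\nu_i^2}\norm{d_i}^2\le\eta_i\ip{G_i,w_i}+\eta_i\gamma_{t,i}\big(\ip{d_i,w_i}-\norm{d_i}^2\big)+\frac{20B_i}{\nu_i^2}\norm{d_i}^2.
\end{equation}

\emph{Plain mode.} Write $\kappa=\kappa_1$. Here $v=z$, $\bar\zeta=T(\bar\ell_{t+1})$, $\Psi_0=0$ and $\eta_i\gamma_{t,i}=40\kappa/\nu_i$. By \eqref{eq:kick},
\[
\Psi_{t+1}-\hat\Psi_t\le Y_i:=\eta_i\ip{G_i,w_i}+20\kappa\norm{w_i}^2/\nu_i.
\]
Lemma~\ref{le:smooth}(a) and \eqref{eq:cos} give $\theta_t^2\norm{G_i}^2\le80\kappa\nu_i\hat\Psi_t/K^2$, and \eqref{eq:E} gives $\norm w^2\le4\hat\Psi_t+9$. Stop at the first $t$ with $\Psi_t>\frac1{32}$. Before then, \eqref{eq:ddrift} yields
\[
\hat\Psi_t\le\tfrac1{32}+\big(80\kappa\hat\Psi_t(4\hat\Psi_t+9)\big)^{1/2},
\]
so $\hat\Psi_t\le1$. By the Lipschitz property of $T_i$, Lemma~\ref{le:smooth}(a) and \eqref{eq:E},
\[
\norm{\bar\zeta_i-z_i^*}^2\le\norm{\nabla_i(\psi-\bar\ell_{t+1})(z^*)}^2\le2\kappa\nu_i,\qquad
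\norm{z_i^*-z_i^\circ}^2\le\norm{\nabla_i\tilde S(1,z^*)}^2\le2\kappa\nu_i.
\]
By hypothesis, $\norm{z_i^\circ-v_i}^2\le6\kappa\nu_i$. Hence $\norm{w_i}^2\le C\kappa\nu_i$ and $Y_i^2\le C\kappa\norm{w_i}^2/\nu_i$. For $\xi_t=Y_i-\E_tY_i$, we conclude with \eqref{eq:ddrift} that
\[
|\xi_t|\le C\kappa,\qquad\E_t\xi_t^2\le C\kappa/K,\qquad\Psi_{t+1}\le\Psi_t+C\kappa/K+\xi_t.
\]
Apply Lemma~\ref{le:fr} to the stopped sums with $x=\frac1{64}$. With probability at least $1-e^{-c/\kappa}$, the process never stops and $\Psi_{K-1}\le\frac1{32}$.

\emph{Accelerated mode.} Here $\eta_i\gamma_{t,i}=\mu$. Adding \eqref{eq:Emu} with $d'=U_id_i$ to \eqref{eq:kick} gives
\[
\Psi_{t+1}-\hat\Psi_t\le\eta_i\ip{G_i,w_i}-\Big(\mu-20\kappa_2-\frac\mu{2(1-\mu)}\Big)\norm{d_i}^2\le\eta_i\ip{G_i,w_i}.
\]
By \eqref{eq:ddrift}, $\E_t\Psi_{t+1}\le\Psi_t$. We have $\Ec_\mu(\bar\ell_0,z^*)=0$ with maximizer $z^*$, so \eqref{eq:Emu} gives $\Psi_0\le3\mu$. By Markov's inequality, $\Psi_{K-1}\le\frac1{32}$ with probability at least $1-96\mu$.

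\emph{The returned minorant.} Let $t=K-1$, $v=v^t$, and suppose that $\Psi_t\le\frac1{32}$. In both modes $\norm{v-z^*}^2\le C$. Put $\hat x=\omega_tx^t+\bar\omega_tv$, $T=T(\ell)$, $G=\nabla(\ell-\bar\ell_t)$ and $Z=(\psi-\bar\ell_t)(\hat x)$. Since $(\ell-\bar\ell_t)(T)\le\Ec(\bar\ell_t)-\Ec(\ell)$,
\[
Z\le\omega_t(\psi-\bar\ell_t)(x^t)+\bar\omega_t(\ell-\bar\ell_t)(v)\le\bar\omega_t\big(\Psi_t-\Ec(\ell)+\ip{G,v-T}\big).
\]
Lemma~\ref{le:smooth}(a) and $\sum_iB_i\le\kappa_2K^2$ give $\bar\omega_t\ip{G,v-T}\le Z+\frac12\bar\omega_t^2\kappa_2K^2\norm{v-T}^2$. Moreover $\bar\omega_t\le\pi^2/(4K^2)$. Using \eqref{eq:E},
\[
\Ec(\ell)\le\Psi_t+\tfrac54\kappa_2\norm{v-T}^2\le\tfrac1{32}+C\kappa_2\big(1+\Ec(\ell)\big).
\]
As $\kappa_2\le\kappa_1$, the number $\kappa_2$ is small in both modes. Hence $\Ec(\ell)\le\frac1{16}$.
\end{proof}

\begin{lemma}\label{le:epoch}
There is an absolute constant $c_0>0$ such that, given the past, an epoch is rejected with probability
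\[
0\ \text{ if }\kappa_1\le\tfrac1{6K},\qquad\text{at most }e^{-c_0/\kappa_1}\ \text{ if }\kappa_1\le c_0,\qquad\text{at most }\tfrac1{24}\ \text{ if }\kappa_2\le c_0.
\]
\end{lemma}
\begin{proof}
Combine Lemmas~\ref{le:test}--\ref{le:dual}. For the last bound, Markov's inequality in Lemma~\ref{le:primal}(b) gives a total failure probability of at most $32e^{-10}+96\mu<\frac1{24}$.
\end{proof}

\section{Convergence analysis of CERT-CD}
\subsection{The proof of Theorem~\ref{th:1}}
\emph{The bound on every run.} The vector $X$ is a nonnegative combination of points of $\dom g$, with total weight $\Lambda$ and weight at least $\lambda/5$ on $u$. This holds initially and survives a rejection. An acceptance removes weight $\lambda/5$ from $u$ and puts weight $\lambda\ge2\lambda/5$ on $z$, so it also preserves the property. Let $\Gamma\ge\Lambda g(X/\Lambda)$ be the same combination of the values of $g$. Define
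\[
V:=\Pi(\Lambda,X)+\Gamma-\Lambda F^\star+\tfrac25\norm{\dot x-x^\star}^2+\tfrac1{10}\norm{u-\dot x}^2.
\]
A rejection leaves $V$ unchanged. Consider an acceptance, and mark the new state with primes. The left side of \eqref{eq:test} equals
\[
\Pi(\Lambda',X')-\Pi(\Lambda,X)+\Gamma'-\Gamma+\tfrac12\norm{z-\dot x}^2-\tfrac1{10}\norm{u-\dot x}^2+\tfrac1{10}\norm{u'-\dot x'}^2.
\]
Convexity of $f$ and splitting the maximum in \eqref{eq:Pi} give $\psi(x^\star)\le\lambda[f(x^\star)+h(Ax^\star)]$. Since $\ell+r$ is $1$-strongly convex with minimizer $\dot x'$,
\[
\Dc(\ell)\le\lambda F^\star+\tfrac12\norm{\dot x-x^\star}^2-\tfrac12\norm{\dot x'-x^\star}^2.
\]
Thus \eqref{eq:test} implies $V'\le V$. Initially $V\le C^*(x^0)$, so in both Case 1 and Case 2,
\begin{equation}\label{eq:gap}
\Lambda_N\big(F_{\sigma/\Lambda_N}(\bar x^N)-F^\star\big)\le C^*(x^0).
\end{equation}
Now \eqref{eq:main} follows from $h\le h_\beta+\beta D_{h^*}^2/2$.

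\emph{Counting epochs.} The counting resembles that for randomized line searches \cite{cs}. Fix $j\in\{1,2\}$ and a threshold $\bar\kappa\le1$. Let $\kappa_{\rm in}\ge\kappa^0$ be the initial value of $\kappa_j$, and put $\rho=\log_4(\bar\kappa/\kappa_j)$, with initial value $\rho_0$.

By induction $\lambda\le\frac54\Lambda$, so an acceptance at most doubles $\Lambda$. It therefore multiplies $\kappa_j$ by a factor in $[2,4]$ and lowers $\rho$ by an amount in $[\frac12,1]$. A rejection raises $\rho$ by $1$. Classify the first $N$ epochs by the value of $\rho$ at their start:
\[
N_1:\text{accepted},\ \rho<2;\quad N_2:\text{accepted},\ \rho\ge2;\quad N_3:\text{rejected},\ \rho\ge0;\quad N_4:\text{rejected},\ \rho<0.
\]
The quantity $(\rho-1)_+$ falls by at least $\frac12$ in class 2 and can rise, by at most $1$, only in class 3. The quantity $(1-\rho)_+$ falls by $1$ in class 4 and can rise, by at most $1$, only in class 1. Hence $N_2\le2(\rho_0-1)_++2N_3$ and $N_4\le(1-\rho_0)_++N_1$. Also,
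\[
2(\rho_0-1)_+\le(\log_2(1/\kappa^0))_+\le N/2,\qquad(1-\rho_0)_+\le2\sqrt{\kappa_{\rm in}/\bar\kappa}.
\]
If $N_3\le N/12$, these inequalities give $N_1+\sqrt{\kappa_{\rm in}/\bar\kappa}\ge N/8$.

Let $\Theta(\Lambda)=4\sqrt{L_j\Lambda}+2\Lambda\sqrt{M_j/\sigma}$. Initially $\Theta\ge\sqrt{\kappa_{\rm in}}$. Since $\Lambda'\le2\Lambda$, each acceptance raises $\Theta$ by at least $\sqrt{\kappa_j}$, which exceeds $\sqrt{\bar\kappa}/4$ in class 1. So $N_3\le N/12$ implies $\Theta(\Lambda_N)\ge N\sqrt{\bar\kappa}/32$, and therefore
\begin{equation}\label{eq:growth}
\frac1{\Lambda_N}\le C\Big(\frac{L_j}{\bar\kappa N^2}+\frac1N\sqrt{\frac{M_j}{\bar\kappa\sigma}}\Big).
\end{equation}

\emph{Part (a).} Take $j=2$ and $\bar\kappa=\min\{1,c_0\}$. By Lemma~\ref{le:epoch}, each epoch lies in class 3 with conditional probability at most $\frac1{24}$. Thus $\E[2^{N_3}]\le(25/24)^N$, and
\[
\mathbb P\{N_3>N/12\}\le(25/24)^N2^{-N/12}\le e^{-N/60}.
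\]
On this exceptional event we still have $\Lambda_N\ge\lambda_0$. Its contribution to $\E[1/\Lambda_N]$ is at most
\[
e^{-N/60}/\lambda_0\le e^{-N/120}\min\{1,\kappa^0\}/\lambda_0\le e^{-N/120}\big(L_2+\sqrt{M_2/\sigma}\big),
\]
which is within the stated bound.

\emph{Part (b).} Take $j=1$ and $\bar\kappa=\min\{\frac16,\frac{c_0}{24}\}/s$. If $s=K$, Lemma~\ref{le:test}(b) gives $N_3=0$ on every run. Otherwise, each epoch lies in class 3 with conditional probability at most $e^{-24s}$. A union bound over sets of epochs gives
\[
\mathbb P\{N_3>N/12\}\le2^Ne^{-2sN}\le e^{-sN}\le\delta.
\]
In both cases \eqref{eq:growth} completes the proof. \qed

\subsection{The proof of Theorem~\ref{th:2}}
Neither \eqref{eq:gap} nor the bounds on $\Lambda_N$ used Lipschitz continuity of $h$. Write $\Lambda=\Lambda_N$ and $w=A\bar x^N-b$. Then \eqref{eq:gap} reads
\[
f(\bar x^N)+g(\bar x^N)-F^\star+\ip{\dot y,w}+\frac\Lambda{2\sigma}\norm w^2\le\frac{C^*(x^0)}\Lambda.
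\]
The last two terms on the left sum to at least $-\sigma\norm{\dot y}^2/(2\Lambda)$, which gives the upper bound on the objective. The multiplier satisfies $f(\bar x^N)+g(\bar x^N)-F^\star\ge-\ip{y^\star,w}$, which gives the lower bound. Substituting this inequality above yields
\[
(\Lambda\norm w)^2-2\sigma\norm{y^\star-\dot y}\,\Lambda\norm w\le2\sigma C^*(x^0).
\]
Solving for $\Lambda\norm w$ gives the feasibility bound. \qed

\subsection{The proof of Corollary~\ref{co}}
Let $\phi=f+h_{\sigma/\lambda_0}(A\,\cdot)$. By Lemma~\ref{le:smooth}(b), $\phi$ has a quadratic upper model with constant $K(L_1+\lambda_0M_1/\sigma)=1/\lambda_0$. The point $x^+=\mathrm{prox}_{\lambda_0g}(x^0-\lambda_0\nabla\phi(x^0))$ minimizes this model at $x^0$ plus $g$. Comparing with $x^\star$ and using $F_{\sigma/\lambda_0}(x^\star)\le F^\star$ gives $C^*(x^+)\le R^2/2$. The numerator in \eqref{eq:main} is therefore at most $R^2$. Since $\nu_i\le K$, we have $\kappa^0\ge K^{-2}$, so Theorem~\ref{th:1} applies when $N\ge240\log K$.

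In (a), we have $K\le3n$, $\sqrt{L_2}\le3\sum_i\hat L_i^{1/2}/K$ and $\sqrt{M_2}\le3\sum_i\norm{A_i}/K$. In (b), we have $K=n$, $L_1\le L$ and $M_1\le a^2$. Substitute these bounds and $N=\Theta(k/K)$ into the corresponding parts of Theorem~\ref{th:1}. \qed

\section{The proof of Theorem~\ref{th:lb}}
\emph{A random instance.} Let $p_0$ be the block dimension, and take $x^0=0$ and $\dot y=0$. Put
\[
n_0=\lfloor n/2\rfloor,\quad J_0=\Big\lceil\frac{k+n}{n_0}\Big\rceil\le\frac{7k}n,\quad J=4J_0,\quad
s_0=\max\Big\{1,\min\Big\{\Big\lceil\frac n4\Big\rceil,\Big\lfloor\frac{n\log(1/\delta)}{10k}\Big\rfloor\Big\}\Big\}.
\]
Then $s_0\ge cs$ for the $s$ in \eqref{eq:eps}. Fix a unit vector $e_0\in\R^{p_0}$ and extend it uniformly at random to an orthonormal family $e_0,\dots,e_{J-1}$. Set $e_J=0$ and $w_j=e_{j-1}-e_j$ for $1\le j\le J$. Let $I_1,\dots,I_J$ be uniform $s_0$-element subsets of $\{1,\dots,n\}$, independent of each other and of the $e_j$.

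Put $\rho=R/\sqrt{2s_0J}$ and $\vartheta=1/(2nJ^{3/2})$. For $0\le l\le J$, let $\mathcal C_i^l\subset\R^{p_0}$ be the compact convex set with support function
\[
y\mapsto\rho\sum_{j=1}^J\max\big\{\vartheta\norm y,\ \mathbf 1[j\le l,\ i\in I_j]\,\ip{w_j,y}\big\}.
\]
These sets contain $0$ and increase with $l$. Let $g_i$ be the indicator of $\mathcal C_i^J$. With $b=\rho s_0e_0$, define
\[
f(x)=\tfrac L2\big\Vert\textstyle\sum_ix_i-b\big\Vert^2,\qquad Ax=a\sum_ix_i,\qquad h(w)=D\norm{w-ab}.
\]
These data are not random and have the required constants. A query is determined by the projection of the query point onto $\mathcal C_i^J$.

The points $x_i^\star=\rho\sum_{j:\,i\in I_j}w_j$ lie in $\mathcal C_i^J$ and sum to $b$, so $F^\star=F(x^\star)=0$. Distinct $w_j$ have nonpositive inner products. Hence $\norm{x^\star}^2\le2\rho^2s_0J=R^2$.

Suppose that $x_i\in\mathcal C_i^{J-1}$ for all $i$. The unit vector $J^{-1/2}\sum_{j<J}e_j$ is orthogonal to $w_1,\dots,w_{J-1}$. Testing against it gives
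\begin{equation}\label{eq:far}
\Big\Vert\sum_ix_i-b\Big\Vert\ge\frac{\rho s_0}{\sqrt J}-n\rho J\vartheta\ge\frac{R\sqrt{s_0}}{2\sqrt2\,J},\qquad\text{so}\qquad F(x)\ge c\,\varepsilon(k,\delta).
\end{equation}

\emph{A reference run.} Append $n$ queries to the algorithm, one at each block of its output. Run it against the following oracle, which keeps a counter $l$ starting from $0$. On a query to block $i$, the oracle increases $l$ as long as $l<J$ and $i\in I_{l+1}$. It then answers with the projection onto $\mathcal C_i^l$.

We first bound the probability that the counter never reaches $J$. Condition on the algorithm's random seed and on the $e_j$. List the blocks that would be tested for membership in $I_j$ if all these tests were negative. This list, which may be empty, is determined by $I_1,\dots,I_{j-1}$. Call $j$ \emph{slow} if $I_j$ avoids its first $n_0$ entries, or the whole list if it is shorter. Given $I_1,\dots,I_{j-1}$, this has probability at least
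\[
\prod_{t=0}^{s_0-1}\frac{n-n_0-t}{n-t}\ge4^{-s_0},
\]
and at least $\frac12$ if $s_0=1$.

Each query produces at most one negative test, and the query at which the counter reaches $J$ produces none. If $J_0$ indices are slow, reaching $J$ therefore needs more than $J_0n_0\ge k+n$ queries, which is impossible. If $s_0>1$, the first $J_0$ indices are all slow with probability at least $4^{-s_0J_0}>e^{-10s_0k/n}\ge\delta$. If $s_0=1$, the number of slow indices stochastically dominates a binomial variable with parameters $(4J_0,\frac12)$. By Chebyshev's inequality, it is at least $J_0$ with probability at least $\frac34$. In both cases, the counter stays below $J$ with probability at least some $\delta'>\delta$ that is independent of $p_0$ and of the algorithm.

\emph{Comparison with the true run.} Consider a query answered with counter $l<J$, and let $y$ be the query point minus the answer. Call the query \emph{generic} if $|\ip{e_j,y}|\le\vartheta\norm y/2$ for all $j>l$. In that case $\ip{w_j,y}\le\vartheta\norm y$ for $j\ge l+2$, and we also have $i\notin I_{l+1}$. So the support functions of $\mathcal C_i^l\subset\mathcal C_i^J$ agree at $y$. The answer is then also the projection onto $\mathcal C_i^J$.

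For a fixed query number and a fixed $l$, the event that this query is answered with counter $l$ is determined by the seed, the sets $I_j$, and $e_0,\dots,e_l$. So is $y$ on this event. Given these, each $e_j$ with $l<j<J$ is a uniform unit vector in a subspace of dimension at least $p_0-J$. By Chebyshev's inequality, some query fails to be generic with probability at most
\[
\frac{4(k+n)J}{\vartheta^2(p_0-J)},
\]
which is below $\delta'-\delta$ for large $p_0$.

With probability greater than $\delta$, the counter thus stays below $J$ and the true run equals the reference run. On this event, either $F(\bar x)=+\infty$, or each appended query returns $\bar x_i$ itself. In the latter case $\bar x_i\in\mathcal C_i^{J-1}$ for all $i$, and \eqref{eq:far} applies. Averaging over the random instance yields one fixed instance on which the algorithm fails with probability greater than $\delta$. \qed

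\end{document}
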